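# Beyond 1/T for EM: Sharp Invariant Rates in KL Divergence for Exponential Families via Near-Critical Values

Claude

*Autonomous unpublished manuscript*

## Abstract

For exponential families, Kunstner, Kumar and Schmidt (2021) proved that expectation maximization (EM) reaches stationarity in Kullback-Leibler (KL) divergence at the rate $1/T$. Faster rates have required convexity-like conditions, or involve unspecified constants that depend on the model and the data. We show that, under the same assumptions, EM with $d$ parameters converges at the rate $(\log T)^{2d-2}/T^2$. The constant is explicit and invariant to reparametrization. It depends on the problem only through $d$, the initial optimality gap and the diameter of the iterates in Rényi divergence. A matching lower bound shows that the rate is exact, including the power of the logarithm. We also show that neither the dependence on the diameter nor the exponential dependence on $d$ can be removed. For Gaussian mixtures with a conjugate prior and for discrete log-linear models, we obtain $\tilde O(1/T^2)$ bounds that need no information about the trajectory.

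## 1 INTRODUCTION

Expectation maximization (Dempster et al., 1977) is the standard method for fitting mixtures, latent class models and other models with unobserved variables. Its objective $\mathcal L$ is non-convex, so general guarantees concern stationary points. Asymptotic results go back to Wu (1983). The non-asymptotic question is how many iterations are needed before the fitted distribution nearly stops changing.

Kunstner et al. (2021) gave an answer for exponential families by identifying EM with mirror descent. They showed that one of the first $T$ steps has KL divergence at most $\Delta/T$, where $\Delta$ is the initial optimality gap. Their bound needs no Euclidean smoothness and does not depend on the parametrization. Aubin-Frankowski et al. (2022) extended the mirror descent view to spaces of measures. Linear rates are known when the missing information is bounded (Kunstner et al., 2021) or under a log-Sobolev inequality (Caprio and Johansen, 2024), but these conditions exclude saddle points from the region where they hold.

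Another line of work uses the Łojasiewicz inequality. For a fixed analytic or definable objective, bounded descent sequences have finite length (Absil et al., 2005; Attouch et al., 2013). The smallest squared step is then $o(1/T^2)$, as Josz (2023) makes explicit for gradient descent. The constants, however, come from the singularities of the particular objective. They do not say when the fast regime begins, or whether it begins at a comparable time for different models and datasets.

We give a fast rate that is uniform over models and datasets. Informally, if the iterates have diameter $R$ in Rényi divergence of order 2 and $\rho=1+\Delta+R$, the guarantees compare as follows, with $C$ an absolute constant.

| Analysis | Bound on $\min_{t\le T}\mathrm{KL}[\theta_{t+1}\Vert\theta_t]$ |
|---|---|
| Kunstner et al. (2021) | $\Delta/T$ |
| This work | $C^d\rho^2(\rho+\log T)^{2d-2}/T^2$ |

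The $1/T$ analysis allows EM to be slow across the whole range of objective values. But EM is slow only where the gradient is small, and the values taken by $\mathcal L$ at such points form a small set. Quantitative statements of this kind originate with Yomdin (1983). We follow D'Acunto and Kurdyka (2021) in measuring these values along an algebraic curve, and Donaldson (1996) in passing to polynomials of logarithmic degree. What makes these ideas apply uniformly to EM is that the Rényi diameter alone controls a rational approximation of the likelihood, in every exponential family.

Our contributions are the following.

- We prove an invariant $(\log T)^{2d-2}/T^2$ rate for all exponential families, with discrete or continuous latent variables.
- We determine the worst-case number of iterations at high accuracy, up to a factor $C^d$.
- We show that $1/T$ is optimal without control of the diameter, even for $d=1$.
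- We give bounds that hold from any initialization for regularized Gaussian mixtures and for discrete log-linear models. In the latter, the parameters may diverge.
- We extend the rate to approximate M-steps.

## 2 EXPECTATION-MAXIMIZATION AND EXPONENTIAL FAMILIES

We first fix notation and recall the part of the analysis of Kunstner et al. (2021) that we build on. The observed data $x$ and latent variables $z$ have the joint density

$$p(x,z\mid\theta)=h(x,z)\exp\big(\langle S(x,z),\theta\rangle-A(\theta)\big),\qquad \theta\in\Omega=\operatorname{int}\operatorname{dom}A\subseteq\mathbb R^d .$$

We write $p_\theta$ for this distribution and $q_\theta$ for the posterior given the observed $x$. Both are exponential families with statistic $S$. The negative log-likelihood is the difference of their log-partition functions,

$$\mathcal L=A-B,\qquad B(\theta)=\log\int h(x,z)e^{\langle S(x,z),\theta\rangle}\,dz .$$

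The E-step computes $s(\theta)=\nabla B(\theta)=\mathbb E_{q_\theta}S$. The M-step minimizes $Q_\theta(\phi)=A(\phi)-\langle s(\theta),\phi\rangle$, and its solution $\theta^+$ satisfies $\nabla A(\theta^+)=s(\theta)$. EM sets $\theta_{t+1}=\theta_t^+$.

The Bregman divergence of $A$ is $D_A(\phi,\theta)=A(\phi)-A(\theta)-\langle\nabla A(\theta),\phi-\theta\rangle=\mathrm{KL}[p_\theta\Vert p_\phi]$. Convexity of $B$ gives

$$\mathcal L(\phi)-\mathcal L(\theta)\le Q_\theta(\phi)-Q_\theta(\theta)=\langle\nabla\mathcal L(\theta),\phi-\theta\rangle+D_A(\phi,\theta).$$

The stationarity measure of Kunstner et al. is the decrease of the surrogate,

$$G(\theta)=\mathrm{KL}[p_{\theta^+}\Vert p_\theta]=Q_\theta(\theta)-Q_\theta(\theta^+)=\max_w\big\{-\langle\nabla\mathcal L(\theta),w\rangle-D_A(\theta+w,\theta)\big\}.\tag{1}$$

It vanishes exactly at stationary points. Let $g_t=\mathcal L(\theta_t)-\mathcal L(\theta_{t+1})$ be the *gain* of step $t$, and let $\Delta=\mathcal L(\theta_1)-\mathcal L^*$ with $\mathcal L^*=\inf_\Omega\mathcal L$. Then

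$$G(\theta_t)\le g_t\qquad\text{and}\qquad\sum_t g_t\le\Delta,\tag{2}$$

which gives their rate $\min_{t\le T}G(\theta_t)\le\Delta/T$.

## 3 EM AND NEAR-CRITICAL VALUES

Consider the steps with gain of order $\varepsilon$. By monotonicity, the objective values at which they start are separated by about $\varepsilon$. Packing these values into an interval of length $\Delta$ allows $\Delta/\varepsilon$ steps. Equation (1) suggests, however, that the gradient at these iterates is of order $\sqrt\varepsilon$. If the values at such points fill a set of measure about $\sqrt\varepsilon$, there is room for only $1/\sqrt\varepsilon$ steps.

The next result makes this count precise for logarithms of rational functions. It is a variant of the quantitative Sard theorems of Yomdin (1983) and D'Acunto and Kurdyka (2021), and we prove it in the form we need.

**Proposition 1.** *Let $P_1,P_2,\beta$ be real polynomials on $\mathbb R^k$ of degree at most $N$, where $k,N\ge1$. Let $U$ be a bounded open set such that $\beta>0$ and $P_1P_2\ne0$ on $U$, and $\beta=0$ on $\partial U$. Suppose that $f=\log|P_1/P_2|$ satisfies $|\partial_jf(u)|\le\omega(u_j)$ for all $u\in U$ and all $j$, where $\omega\ge0$ is integrable on $\mathbb R$. Then a subset of $f(U)$ with pairwise distances at least $\sigma>0$ has size at most*

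$$N^k+\frac{k^2(3N)^{k-1}}{\sigma}\int\omega .$$

*Proof.* We use Sard's theorem and Bézout's inequality. The latter states that $n$ polynomial equations of degree at most $D$ in $n$ unknowns have at most $D^n$ nondegenerate solutions, meaning solutions with invertible Jacobian.

Choose $a\in\mathbb R^k$ that is a regular value of both $\nabla\log\beta$ on $U$ and

$$\Phi(u,\lambda)=\nabla\log\beta(u)-\lambda\nabla f(u)\quad\text{on }U\times\mathbb R .$$

The function $\psi(u)=\log\beta(u)-\langle a,u\rangle$ has compact superlevel sets in $U$. It therefore has a maximizer in each component of $U$, and this maximizer is a nondegenerate solution of $\nabla\beta-a\beta=0$. So $U$ has at most $N^k$ components, and $f(U)$ is a disjoint union of at most $N^k$ intervals. It remains to show that its measure satisfies $|f(U)|\le k^2(3N)^{k-1}\int\omega$.

The set $\Gamma=\{(u,\lambda):\Phi(u,\lambda)=a,\ \nabla f(u)\ne0\}$ is a smooth one-dimensional manifold, possibly empty. On each nonempty regular level set of $f$, the function $\psi$ attains its maximum, and the Lagrange condition there gives a point of $\Gamma$. Hence $f$ takes almost every value of $f(U)$ on $\Gamma$. By the area formula,

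$$|f(U)|\le\int_\Gamma|df|\le\sum_{j=1}^k\int_\Gamma\omega(u_j)\,|du_j|=\sum_{j=1}^k\int\omega(y)\,n_j(y)\,dy,$$

where $n_j(y)$ is the number of points of $\Gamma$ with $u_j=y$.

Almost every $y$ is a regular value of $u_j$ on $\Gamma$. For such $y$, these points are nondegenerate solutions of $\Phi=a$ in the unknowns $\lambda$ and $(u_l)_{l\ne j}$. Consider those at which $\partial_if\neq0$, for a fixed $i$. The $i$-th equation determines $\lambda$. With $H=P_2\nabla P_1-P_1\nabla P_2=P_1P_2\nabla f$, eliminating $\lambda$ from the other equations gives

$$(\partial_l\beta-a_l\beta)H_i-(\partial_i\beta-a_i\beta)H_l=0,\qquad l\ne i .$$

The elimination multiplies the system by an invertible matrix and makes its Jacobian block triangular, so the solutions remain nondegenerate. There are $k-1$ equations of degree at most $3N$ in $k-1$ unknowns. Summing over $i$ gives $n_j(y)\le k(3N)^{k-1}$. ∎

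## 4 ASSUMPTIONS AND THE DIAMETER OF THE ITERATES

We keep the assumptions of Kunstner et al. (2021), which make the updates well defined.

- **A1.** The complete-data family is minimal and steep.
- **A2.** $\mathcal L^*>-\infty$.
- **A3.** For each $\theta\in\Omega$, the set $\{\phi\in\Omega:Q_\theta(\phi)\le Q_\theta(\theta)\}$ is compact.

To describe how far EM travels, we use the Rényi divergence of order $1+\eta$, for $\eta\in(0,1]$:

$$\mathsf D_{1+\eta}(\theta\Vert\phi)=\frac1\eta\log\mathbb E_{p_\theta}\Big[\Big(\frac{p_\theta}{p_\phi}\Big)^{\eta}\Big]=\frac{A(\theta+\eta(\theta-\phi))-(1+\eta)A(\theta)+\eta A(\phi)}{\eta}.\tag{3}$$

It is at least $\mathrm{KL}[p_\theta\Vert p_\phi]$, and tends to it as $\eta\to0$. We say that $\theta_1,\dots,\theta_T$ have *diameter at most $R$* if

$$\mathsf D_{1+\eta}(\theta_s\Vert\theta_t)\le R\quad\text{for all }s,t\le T,\qquad\text{and we set}\qquad\rho=1+\Delta+R .$$

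Because $\Omega$ is open, every finite run has finite diameter for some $\eta$. If the iterates stay in a compact subset of $\Omega$, one pair $(\eta,R)$ works for all $T$. These quantities depend only on the distributions, and not on their parametrization.

The diameter is enough to bring the likelihood into the setting of Proposition 1.

**Proposition 2.** *Assume A1–A3 and let $\varepsilon\in(0,1]$. Let $(\theta_t)_{t\in I}$ be distinct points with diameter at most $R$, where $2\le|I|\le\Delta/\varepsilon$. Suppose that $\mathcal L(\theta_t)\le\mathcal L^*+\Delta$ and $G(\theta_t)\le1$ for all $t\in I$. Then there are a dimension $1\le k\le d$, points $u_t\in[-1,1]^k$, and polynomials $P_1,P_2$ that are positive at these points and have degree at most*

$$D=\big\lceil 72(\rho+\log(1/\varepsilon))/\eta\big\rceil,$$

*such that $f=\log|P_1/P_2|$ satisfies, for all $t\in I$,*

$$|f(u_t)-\mathcal L(\theta_t)|\le\frac\varepsilon4,\qquad\|\nabla f(u_t)\|_\infty\le\frac{3\rho}{\eta}\Big(4\sqrt{G(\theta_t)}+\varepsilon\Big).$$

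The proof, in Appendix A, builds coordinates from the iterates themselves. The diameter bounds exponential moments of the statistics under the model, and the gap $\Delta$ transfers these bounds to the posterior.

## 5 CONVERGENCE OF EM FOR EXPONENTIAL FAMILIES

Combining the two propositions gives our main result. The proofs for this section are in Appendix B. Throughout, $C$ denotes an absolute constant that may change between statements.

**Theorem 1.** *Assume A1–A3, and let the EM iterates $\theta_1,\dots,\theta_T$ have diameter at most $R$. For every $\varepsilon\in(0,1]$,*

$$\#\{t\le T:g_t\ge\varepsilon\}\le\Big(\frac C\eta\Big)^{d}\,\frac{\rho\,(\rho+\log(1/\varepsilon))^{d-1}}{\sqrt\varepsilon}.\tag{4}$$

*Consequently,*

$$\min_{t\le T}\mathrm{KL}[p_{\theta_{t+1}}\Vert p_{\theta_t}]\le\min\left\{\frac\Delta T,\ \Big(\frac C\eta\Big)^{2d}\frac{\rho^2(\rho+2\log T)^{2d-2}}{T^2}\right\}.\tag{5}$$

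The first term in (5) is the earlier bound. Inequality (4) says more than (5), as it counts all steps with a large gain, wherever they occur. In particular, it bounds the running time under the usual rule that stops EM once the log-likelihood improves by less than $\varepsilon$.

### 5.1 Matching Lower Bounds

The logarithms in Theorem 1 cannot be removed. To show this, we realize a higher-degree version of Nesterov's Chebyshev–Rosenbrock function (see Jarre, 2013) as a likelihood. D'Acunto and Kurdyka (2021) also use Chebyshev polynomials to obtain long gradient trajectories.

**Theorem 2.** *Let $d\ge1$, let $K$ be a positive multiple of $12$, and let $\log(1/\varepsilon)\ge C(K+d\log K)$. There are a $d$-dimensional problem satisfying A1–A3 and an initialization with $\Delta\le1$ such that the whole EM sequence has diameter at most $d$ for $\eta=1$, and*

$$G(\theta_t)\ge\varepsilon\qquad\text{for all }t\le10^{-5}K^{d-1}/\sqrt\varepsilon .$$

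Taking $K$ proportional to $\log(1/\varepsilon)$ matches Theorem 1.

**Corollary 1.** *Consider all $d$-dimensional problems satisfying A1–A3 with $\Delta\le1$ and diameter at most $d$ for $\eta=1$. For $\varepsilon$ small enough in terms of $d$, the worst-case number of iterations to reach $G(\theta_t)<\varepsilon$ lies between*

$$C^{-d}\,\frac{\log^{d-1}(1/\varepsilon)}{\sqrt\varepsilon}\qquad\text{and}\qquad C^{d}\,\frac{\log^{d-1}(1/\varepsilon)}{\sqrt\varepsilon}.$$

*For fixed $d$, the worst-case value of $\min_{t\le T}G(\theta_t)$ is therefore $\Theta\big((\log T)^{2d-2}/T^2\big)$.*

Theorem 2 has two further consequences. With $K=12$ and $\log(1/\varepsilon)$ proportional to $d$, it rules out any iteration bound of the form $\mathrm{poly}(d,\rho,\log(1/\varepsilon))/\sqrt\varepsilon$. With $d\ge2$ and $K\to\infty$, it shows that the length $\sum_t\sqrt{G(\theta_t)}$ is unbounded over the class. Theorem 1 therefore cannot be obtained from a uniform finite-length estimate.

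Some control of the diameter is also necessary. The reason is the same as for the slow examples of gradient descent (Cartis et al., 2010), where the iterates follow a long, shallow slope.

**Proposition 3.** *For each $T$, there is a problem satisfying A1–A3 with $d=1$ and $\Delta\le\log3$ on which $\min_{t\le T}G(\theta_t)\ge1/(200T)$.*

### 5.2 Gaussian Mixtures

The likelihood of a Gaussian mixture with learned covariances is unbounded, and Kunstner et al. (2021) restore A2 and A3 with a conjugate prior. The same prior also bounds the diameter.

Consider $K$ components and data $x_1,\dots,x_n\in\mathbb R^r$ with $\|x_i\|\le M$. All weights, means and covariances are learned, so $d=K(r+1)(r+2)/2-1$. Let $\theta_0$ have equal weights and standard Gaussian components. We use the conjugate prior that adds an integer number $n_0\ge1$ of pseudo-observations with the expected statistics of $\theta_0$. Here $G$ is the KL divergence between successive complete-data models for $n+n_0$ samples.

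**Corollary 2.** *Let $\kappa=K(n+n_0)(1+M^2)$. From every initialization and for all $T\ge3$, EM for the maximum a posteriori estimate satisfies*

$$\min_{t\le T}G(\theta_t)\le(Cr\kappa^3)^{2d}\,\frac{(\log T)^{2d-2}}{T^2}.$$

The bound requires no separation between components, and the data need not come from the model.

### 5.3 Discrete Models without a Prior

In latent class models, EM often drives some probabilities to zero. The natural parameters then diverge and the diameter can grow without bound. For discrete log-linear models, we can remove the diameter from the bound.

**Theorem 3.** *Assume A1–A3. Suppose that $(x,z)$ ranges over a finite set on which $h>0$, and that $S(x,z)\in\{0,\dots,m\}^d$. Let $V=\sum h/\min h$. From every initialization,*

$$\min_{t\le T}G(\theta_t)\le(Cdm)^{4d}\,\frac{\big(1+\mathcal L(\theta_1)+\log V+2\log T\big)^2}{T^2}.$$

For $n$ samples with binary features and constant $h$, we have $m=n$, and $V$ is the number of complete-data configurations.

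### 5.4 Generalized EM

The proof of Theorem 1 uses only how much each step gains, and not its direction.

**Theorem 4.** *Assume A1–A3. Let $(\theta_t)$ be any sequence in $\Omega$ with diameter at most $R$ such that $g_t\ge c\,G(\theta_t)$ for some $c\in(0,1]$. Then (4) holds with an additional factor $c^{-1/2}$, and $\min_{t\le T}G(\theta_t)$ is at most $c^{-2}$ times the second term in (5).*

This covers M-steps that always achieve a fraction $c$ of the possible decrease of the surrogate. It also covers extrapolation schemes that accept a proposal only when it is at least as good as the EM update.

## 6 DISCUSSION

The $1/T$ rate treats the likelihood as an arbitrary relatively smooth function. The likelihood is also a ratio of two Laplace transforms, and this limits the set of values at which EM can be slow. For fixed dimension and bounded diameter, the resulting worst-case rate is exactly $(\log T)^{2d-2}/T^2$.

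The constant is exponential in $d$, as Theorem 2 shows it must be. For large models, the new bound therefore improves on $\Delta/T$ only at high accuracy. Like the earlier result, it concerns stationarity and does not control the last iterate. We have not determined the best dependence on $\rho$ and $\eta$, and we do not claim that the bounds of Sections 5.2 and 5.3 are optimal for those models.

---

# Supplementary Materials

Appendix A proves the rational approximation. Appendix B proves the general upper bounds (B.1), the lower bounds (B.2), and the results for Gaussian mixtures (B.3) and discrete models (B.4).

## A Supplementary material for Section 4: Assumptions and the Diameter of the Iterates

*Proof of Proposition 2.* Fix $o\in I$, and write

$$\mu_o=\nabla A(\theta_o),\qquad\tilde A(\theta)=D_A(\theta,\theta_o)\ge0,\qquad X_s=\langle\theta_s-\theta_o,\,S-\mu_o\rangle .$$

Below, $\nu$ stands for either family $p$ or $q$, and $\nu_t$ for its member at $\theta_t$.

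**We first bound exponential moments.** For $s\in I$, we have $\tilde A(\theta_s)=\mathrm{KL}[p_{\theta_o}\Vert p_{\theta_s}]\le R$. Formula (3) is unchanged when $A$ is replaced by $\tilde A$. So, for $s,s'\in I$,

$$\tilde A(\theta_s+\eta(\theta_s-\theta_{s'}))\le\eta R+(1+\eta)R\le3R .$$

For $t\in I$ and $w=\eta(\theta_s-\theta_{s'})$,

$$\theta_t+w=\frac{1}{1+\eta}\big[\theta_t+\eta(\theta_t-\theta_{s'})\big]+\frac{\eta}{1+\eta}\big[\theta_s+\eta(\theta_s-\theta_{s'})\big],$$

and convexity gives $\tilde A(\theta_t+w)\le3R$. The inequality $B\le A-\mathcal L^*$ extends from $\Omega$ to $\operatorname{dom}A$ along segments, by Fatou's lemma for $B$ and convexity of $A$. Therefore

$$\mathbb E_{p_t}e^{\langle w,S-\mu_o\rangle}=e^{\tilde A(\theta_t+w)-\tilde A(\theta_t)}\le e^{3R},$$

$$\mathbb E_{q_t}e^{\langle w,S-\mu_o\rangle}=e^{\tilde A(\theta_t+w)-\tilde A(\theta_t)+\mathcal L(\theta_t)-\mathcal L(\theta_t+w)}\le e^{3R+\Delta}.$$

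Apply these bounds with $w=\pm\eta(\theta_s-\theta_o)$, and let $b=3\rho/\eta$. For all $s,t\in I$,

$$\mathbb E_{\nu_t}e^{\eta|X_s|}\le e^{3\rho},\qquad\mathbb E_{\nu_t}e^{|X_s|/b}\le e,\qquad\mathbb E_{\nu_t}X_s^2\le4b^2.\tag{6}$$

The second bound follows from the first by Jensen's inequality. The third uses $y^2\le2(e^{|y|}-1)$.

**We next choose coordinates.** Let $k$ be the dimension of the span of the vectors $\theta_s-\theta_o$. Among these vectors, choose a basis $w_1,\dots,w_k$ of maximal volume. By Cramer's rule,

$$\theta_t-\theta_o=\sum_ju_{t,j}w_j\qquad\text{with }u_t\in[-1,1]^k .$$

Set $Y_j=\langle w_j,S-\mu_o\rangle$. Each $Y_j$ is one of the $X_s$, and $X_t=\langle u_t,Y\rangle$. With $Z_{\nu,t}=\mathbb E_{\nu_o}e^{X_t}$, we have $d\nu_t/d\nu_o=e^{X_t}/Z_{\nu,t}$ and

$$\mathcal L(\theta_t)=\mathcal L(\theta_o)+\log\frac{Z_{p,t}}{Z_{q,t}},\qquad\langle\nabla\mathcal L(\theta_t),w_j\rangle=\mathbb E_{p_t}Y_j-\mathbb E_{q_t}Y_j.\tag{7}$$

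For $|\lambda|\le1/b$, the inequality $\log y\le y-1$ and (6) give

$$D_A(\theta_t+\lambda w_j,\theta_t)\le\mathbb E_{p_t}\big[e^{\lambda Y_j}-1-\lambda Y_j\big]\le\lambda^2b^2\,\mathbb E_{p_t}e^{|Y_j|/b}\le e\lambda^2b^2 .$$

Using $w=\lambda w_j$ in (1), with $\lambda=\pm\sqrt{G(\theta_t)}/b$, yields

$$|\langle\nabla\mathcal L(\theta_t),w_j\rangle|\le4b\sqrt{G(\theta_t)}.\tag{8}$$

This also holds when $G(\theta_t)=0$, since the gradient then vanishes.

**We now construct the polynomials.** Let $m=9(\rho+\log(1/\varepsilon))/\eta$, so that $D=\lceil8m\rceil$. Let $E$ be the event that $|X_s|\le m$ for all $s\in I$, and let $e_n(y)=\sum_{i=0}^ny^i/i!$. Define

$$P_\nu(u)=\mathbb E_{\nu_o}\big[\mathbf 1_E\,e_D(\langle u,Y\rangle)\big].$$

As $Y$ is bounded on $E$, this is a polynomial of degree at most $D$. Fix $t\in I$, and put $W_n=\mathbf 1_E\,e_n(X_t)e^{-X_t}$. A change of measure gives

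$$P_\nu(u_t)=Z_{\nu,t}\,\mathbb E_{\nu_t}W_D,\qquad\partial_jP_\nu(u_t)=Z_{\nu,t}\,\mathbb E_{\nu_t}[Y_jW_{D-1}].$$

For $n\in\{D-1,D\}$ and $|y|\le m$, Taylor's theorem gives

$$|e_n(y)e^{-y}-1|\le e^m\frac{m^{n+1}}{(n+1)!}\le e^m(e/8)^{8m}\le e^{-m}.$$

By (6), Markov's inequality and a union bound, $\nu_t(E^c)\le|I|e^{3\rho-\eta m}$. Since $|I|+1\le\rho/\varepsilon$,

$$\mathbb E_{\nu_t}(W_n-1)^2\le(|I|+1)e^{3\rho-\eta m}\le\rho e^{-6\rho}\varepsilon^8\le\xi^2,\qquad\text{where }\xi=\varepsilon/16 .$$

The Cauchy–Schwarz inequality and (6) now give

$$|\log P_\nu(u_t)-\log Z_{\nu,t}|\le2\xi,\qquad|\partial_j\log P_\nu(u_t)-\mathbb E_{\nu_t}Y_j|\le\frac{4b\xi}{1-\xi}\le8b\xi .$$

Take $P_1=e^{\mathcal L(\theta_o)}P_p$ and $P_2=P_q$. Adding the errors for $p$ and $q$, and using (7) and (8), proves both claims. ∎

## B Supplementary material for Section 5: Convergence of EM for Exponential Families

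### B.1 Upper bounds (Theorems 1 and 4)

*Proof.* By (2), Theorem 1 follows from the case $c=1$ of Theorem 4. Let $\Lambda=\rho+\log(1/\varepsilon)$.

The gains are nonnegative and sum to at most $\Delta$. So at most $\Delta/\max(c,\varepsilon)\le\Delta/\sqrt{c\varepsilon}$ steps have both $g_t\ge\varepsilon$ and $g_t>c$. It remains to count

$$I=\{t\le T:\varepsilon\le g_t\le c\},$$

and we may assume that $|I|\ge2$. These iterates are distinct, satisfy $G(\theta_t)\le g_t/c\le1$, and number at most $\Delta/\varepsilon$. Proposition 2 applies. With $b=3\rho/\eta$, it gives $\|\nabla f(u_t)\|_\infty\le5b\sqrt{g_t/c}$.

**We count the steps at each scale.** For $i\ge0$, let

$$I_i=\{t\in I:4^i\varepsilon\le g_t<4^{i+1}\varepsilon\},\qquad\delta_i=10\,b\,2^i\sqrt{\varepsilon/c},\qquad\sigma_i=4^i\varepsilon/2 .$$

If $s<t$ both lie in $I_i$, then $\mathcal L(\theta_s)-\mathcal L(\theta_t)\ge g_s\ge4^i\varepsilon$, so $f(u_s)-f(u_t)\ge\sigma_i$. With $H=P_2\nabla P_1-P_1\nabla P_2$, the points $u_t$ for $t\in I_i$ lie in

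$$U=\big\{u:\ 2k-\|u\|_2^2>0,\ \ k\delta_i^2P_1^2P_2^2-\|H\|_2^2>0\big\}.$$

On $U$, we have $P_1P_2\ne0$ and $\|\nabla f\|_2<\sqrt k\,\delta_i$. Apply Proposition 1, taking for $\beta$ the product of the two defining polynomials, $N=6D$, and $\omega(y)=\sqrt k\,\delta_i\mathbf 1\{y^2<2k\}$. Since $\int\omega\le3k\delta_i$,

$$|I_i|\le(6D)^k+60k^3(18D)^{k-1}\frac{b\,2^{-i}}{\sqrt{c\varepsilon}}.$$

At most $1+\log(1/\varepsilon)$ of the sets $I_i$ are nonempty. Hence

$$|I|\le(1+\log(1/\varepsilon))(6D)^k+120k^3(18D)^{k-1}\frac{b}{\sqrt{c\varepsilon}}.$$

We have $k\le d$, $k^3\le8^{k-1}$ and $D\le73\Lambda/\eta$. Moreover,

$$\Lambda\,(1+\log(1/\varepsilon))\le\rho\,(1+\log(1/\varepsilon))^2\le4\rho/\sqrt\varepsilon .$$

Together, these give

$$\#\{t\le T:g_t\ge\varepsilon\}\le(C/\eta)^d\,\rho\,\Lambda^{d-1}/\sqrt{c\varepsilon}.\tag{9}$$

**We convert the count into a rate.** Let $g=\min_{t\le T}g_t$. We claim that

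$$g\le\Big(\frac C\eta\Big)^{2d}\frac{\rho^2(\rho+2\log T)^{2d-2}}{c\,T^2}.$$

This is clear if $g\le T^{-2}$. If $g>1$, it follows from $g\le g^2\le\Delta^2/T^2$. Otherwise, apply (9) with $\varepsilon=g$. Its left side is then $T$, and $\log(1/g)\le2\log T$, which proves the claim. Finally, $\min_tG(\theta_t)\le g/c$. ∎

### B.2 Lower bounds (Theorem 2, Corollary 1 and Proposition 3)

*Proof of Theorem 2.* Let $\mathsf T_n$ be the Chebyshev polynomial with $\mathsf T_n(\cos\alpha)=\cos n\alpha$. Set

$$\ell=K^{d-1},\qquad J=3K^2,\qquad\delta=\ell\sqrt{12\varepsilon},\qquad\gamma_j=\mathsf T_{K^{j-1}},$$

so that $\gamma_{j+1}=\mathsf T_K\circ\gamma_j$. Define

$$F(v)=v_1^2+J^{6d}\sum_{j=1}^{d-1}\big(v_{j+1}-\mathsf T_K(v_j)\big)^2 .$$

**The model.** Let $z_1,\dots,z_d$ be independent geometric variables with $\Pr(z_j\ge a)=y_j^a$ for $a=0,1,\dots$, where $y_j=e^{\theta_j}\in(0,1)$. Then $S=z$ and $A(\theta)=-\sum_j\log(1-e^{\theta_j})$.

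Substitute $v_j=20y_j-10$, and expand $F=\sum_aF_ay^a$ over multi-indices $a$. By the Chebyshev recurrence, the absolute values of the coefficients of $\mathsf T_K(20y-10)$ sum to at most $61^K$. Hence $\sum_a|F_a|\le900+dJ^{6d}(30+61^K)^2$. For $C$ large enough, the assumption on $\varepsilon$ ensures that

$$\delta\sum_a|F_a|\le\frac14\qquad\text{and}\qquad\ell^2\delta\le10^{-5}.\tag{10}$$

Let $x$ be binary, with

$$\Pr(x=1\mid z)=\frac12-\delta\sum_aF_a\,\mathbf 1\{z_j\ge a_j\text{ for all }j\}\in\Big[\frac14,\frac34\Big].$$

This conditional distribution does not involve $\theta$, so it only changes the base measure. We observe $x=1$, which gives $\mathcal L=-\log(\frac12-\delta F)$. A1 and A2 hold. A3 holds because $s(\theta)$ has finite positive entries, so that $Q_\theta(\phi)\to\infty$ when some $\phi_j$ tends to $0$ or $-\infty$.

Initialize at $v=(\gamma_j(1/2))_j$, where $F=1/4$. As $\min F=0$, we have $\Delta=-\log(1-\delta/2)\le\delta$.

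**The iterates stay near a curve.** Markov's inequality for polynomials states that $\max_{[-1,1]}|P'|\le(\deg P)^2\max_{[-1,1]}|P|$. It gives $|\mathsf T_K^{(i)}|\le K^{2i}$ on $[-1,1]$. Expanding around $\pm1$, we obtain $|\mathsf T_K'|\le J$ and $|\mathsf T_K''|\le J^2$ on $[-1-K^{-2},1+K^{-2}]$.

Every iterate satisfies $F\le1/4$. So $|v_1|\le1/2$ and $|v_{j+1}-\mathsf T_K(v_j)|\le J^{-3d}$. By induction on $j$,

$$|v_j-\gamma_j(v_1)|\le J^{-3d}\sum_{i=0}^{j-2}J^i\le J^{-2d}\le K^{-2}.\tag{11}$$

In particular, $y_j\in[0.4,0.6]$. For two geometric distributions with parameters $y,y'$ in this range,

$$\mathsf D_2=\log\Big(1+\frac{(y-y')^2}{(1-y')(y'-y^2)}\Big)\le\log\Big(1+\frac{0.04}{0.024}\Big)<1 .$$

Rényi divergences add over independent coordinates, so the diameter is at most $d$.

**The iterates are not stationary while $v_1\ge1/4$.** Define the vector $\zeta$ by $\zeta_j=\prod_{i<j}\mathsf T_K'(v_i)$. It is orthogonal to the gradient of each $v_{j+1}-\mathsf T_K(v_j)$, so $\langle\zeta,\nabla F\rangle=2v_1$. Comparing the products factor by factor with (11) gives

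$$|\zeta_j-\gamma_j'(v_1)|\le dJ^dJ^{-2d}\le1 .$$

On $[-1/2,1/2]$, the trigonometric formula gives $|\gamma_j'|\le2K^{j-1}$. Hence $\|\zeta\|_1\le6\ell$, and $\|\nabla F\|_\infty\ge1/(12\ell)$ whenever $v_1\ge1/4$. For some $j$, we then have

$$\Big|\frac{\partial\mathcal L}{\partial\theta_j}\Big|=\frac{20y_j\,\delta\,|\partial_jF|}{1/2-\delta F}\ge\frac\delta\ell .$$

Within distance $0.1$ of $\theta_j$, we have $y_j\le2/3$ and $\partial_j^2A=y_j/(1-y_j)^2\le6$. A step of length $\delta/(6\ell)$ in coordinate $j$ in (1) therefore gives $G\ge\delta^2/(12\ell^2)=\varepsilon$.

**Reaching $v_1<1/4$ takes many steps.** Write $v^t$ for the $t$-th iterate, and let $T$ be the first index with $v^{T+1}_1<1/4$. We have $G(\theta_t)\ge\varepsilon$ for $t\le T$, so $T$ is finite by (2). Pinsker's inequality for the events $\{z_j\ge1\}$, together with (2), gives

$$\sum_t\|v^{t+1}-v^t\|_\infty^2\le200\sum_tG(\theta_t)\le200\delta.\tag{12}$$

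Suppose that $d\ge2$, so that $12$ divides $\ell$. For each integer $i\in[\ell/3,5\ell/12]$, the number $c_i=\cos(i\pi/\ell)$ lies in $(1/4,1/2]$, and $\gamma_d(c_i)=(-1)^i$. Let $t_i\le T$ be the first index with $v_1^{t_i+1}<c_i$. These indices are nondecreasing in $i$, and $|v_1^{t_i}-c_i|\le\sqrt{200\delta}$ by (12). By (10) and (11),

$$|v_d^{t_i}-(-1)^i|\le2\ell\sqrt{200\delta}+J^{-2d}\le\frac12 .$$

The last coordinate thus moves by at least $1$ between consecutive $t_i$, and

$$\sum_{t\le T}\|v^{t+1}-v^t\|_\infty\ge\ell/12 .$$

This also holds for $d=1$, where $\ell=1$ and $v_1$ moves by at least $1/4$. By the Cauchy–Schwarz inequality and (12),

$$T\ge\frac{(\ell/12)^2}{200\delta}\ge10^{-5}\frac{\ell}{\sqrt\varepsilon}.\qquad∎$$

*Proof of Corollary 1.* For small $\varepsilon$, we have $\rho\le d+2\le\log(1/\varepsilon)$, and (4) gives the upper bound. For the lower bound, let $C$ be the constant of Theorem 2, and take the largest multiple $K$ of $12$ with $K\le\log(1/\varepsilon)/(2C)$. For small $\varepsilon$, we have $K\ge\log(1/\varepsilon)/(4C)$ and $d\log K\le K$, so Theorem 2 applies. The statement in terms of $T$ follows from (5), and from the lower bound with $\varepsilon$ a small enough multiple of $(\log T)^{2d-2}/T^2$. ∎

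*Proof of Proposition 3.* Let $z\sim\mathcal N(\theta,1)$, $\alpha=T^{-1/2}$ and $\Pr(x=1\mid z)=(2+\cos\alpha z)/3$. We observe $x=1$. Then A1–A3 hold, $0\le\mathcal L\le\log3$, and

$$\mathcal L'(\theta)=\frac{a\alpha\sin\alpha\theta}{2+a\cos\alpha\theta},\qquad\text{where }a=e^{-\alpha^2/2}\in[0.6,1].$$

Here $\theta^+=\theta-\mathcal L'(\theta)$ and $G=(\mathcal L')^2/2$. Start at $\alpha\theta_1=\pi/2$. Since $|\mathcal L'|\le\alpha$, we have $|\alpha\theta_t-\pi/2|\le1$ for $t\le T$. Hence $\mathcal L'(\theta_t)\ge0.6\,\alpha\cos(1)/3\ge\alpha/10$, and $G(\theta_t)\ge1/(200T)$. ∎

### B.3 Gaussian mixtures (Corollary 2)

*Proof.* Let $N=n+n_0$, and let $A_1$ be the log-partition function of one complete observation. Up to constants, the regularized objective is

$$-\sum_{i=1}^n\log p(x_i\mid\theta)+n_0D_{A_1}(\theta,\theta_0)=NA_1(\theta)-\big[B(\theta)+n_0\langle\nabla A_1(\theta_0),\theta\rangle\big].$$

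The first term on the right is the log-partition function of $N$ observations. The bracket is that of the posterior with a translated statistic. The proof of Theorem 1 uses the likelihood only through such a difference of log-partition functions, so it applies here.

The M-step matches each component to the moments of a mixture of the weighted data and $\mathcal N(0,I)$, in which the latter has weight at least $1/(KN)$. Every update therefore lies in the compact set $\mathcal K$ where the weights, means and covariances satisfy

$$\pi_j\ge\frac1{KN},\qquad\|m_j\|\le M,\qquad\frac{1}{KN}I\preceq\Sigma_j\preceq(1+M^2)I .$$

The set $\mathcal K$ also contains $\theta_0$. For $\theta,\theta'\in\mathcal K$, we have $(\Sigma_j')^{-1}\preceq\kappa\Sigma_j^{-1}$. For one observation $(\tilde x,j)$, this gives

$$\log\frac{p(\tilde x,j\mid\theta)}{p(\tilde x,j\mid\theta')}\le\Big(1+\frac r2\Big)\log\kappa+4\kappa+\kappa\chi,\qquad\chi=(\tilde x-m_j)^\top\Sigma_j^{-1}(\tilde x-m_j).$$

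Under $\theta$, the variable $\chi$ is chi-squared with $r$ degrees of freedom, so $\mathbb Ee^{\chi/4}=2^{r/2}$. With $\eta=1/(4\kappa)$, the Rényi divergence for one observation is at most $8\kappa r$. We may thus take $R=8N\kappa r$.

On $\mathcal K$, each $\log p(x_i\mid\theta)$ varies by at most $(r/2)\log\kappa+2\kappa$, and $0\le D_{A_1}(\theta,\theta_0)\le8\kappa r$. One EM step maps every point into $\mathcal K$ without increasing the objective, so the infimum is attained in $\mathcal K$. The gap at $\theta_2$ is therefore at most $8N\kappa r$, and $\rho\le17\kappa^2r$. Applying Theorem 1 to $\theta_2,\dots,\theta_T$ gives the result. ∎

### B.4 Discrete models (Theorem 3)

*Proof.* Here $\Omega=\mathbb R^d$ and $\mathcal L\ge0$. Fix $\varepsilon\in(0,1]$, and set

$$\Lambda=1+\mathcal L(\theta_1)+\log(V/\varepsilon),\qquad\tau=\mathcal L(\theta_1)+\log(16V/\varepsilon)\le3\Lambda,\qquad Z=2(dm)^d\tau .$$

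**We first replace each iterate by a bounded point.** Fix $t$ with $g_t\ge\varepsilon$. Write $y=(x',z)$ for a complete-data configuration. Let $y^*$ maximize $\langle S(y),\theta_t\rangle$, and put $\gamma_y(\theta)=\langle S(y^*)-S(y),\theta\rangle$. Consider the polyhedron of points $\theta$ such that, for all $y$,

$$\gamma_y(\theta)=\gamma_y(\theta_t)\ \text{ if }\gamma_y(\theta_t)\le\tau,\qquad\gamma_y(\theta)\ge\tau\ \text{ otherwise}.$$

It contains $\theta_t$, and by minimality it contains no line. It therefore has a vertex $\phi_t$. This vertex solves an invertible integer system with entries bounded by $m$ and right sides in $[0,\tau]$. Cramer's rule gives $\|\phi_t\|_\infty\le d!\,m^{d-1}\tau<Z$.

Both $p_\theta$ and $q_\theta$ are obtained by normalizing the weights $h(y)e^{-\gamma_y(\theta)}$, over all configurations and over those consistent with $x$, respectively. At $\theta_t$, both totals are at least $e^{-\mathcal L(\theta_1)}\min h$. Passing to $\phi_t$ changes the weights by at most $e^{-\tau}\sum h$ in $\ell_1$ norm, which is at most a fraction $\xi=\varepsilon/16$ of either total. The logarithm of each total thus changes by at most $2\xi$, and each mean of $S_j$ by at most $2m\xi$.

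By moment matching and Pinsker's inequality, $\|\nabla\mathcal L(\theta_t)\|_\infty\le m\sqrt{G(\theta_t)/2}$. Hence

$$|\mathcal L(\phi_t)-\mathcal L(\theta_t)|\le\frac\varepsilon4,\qquad\|\nabla\mathcal L(\phi_t)\|_\infty\le m\sqrt{g_t/2}+\frac{m\varepsilon}4\le m\sqrt{g_t}.$$

**We then count as in B.1.** In the coordinates $u_j=e^{\theta_j}$, we have exactly $\mathcal L=\log(P_1/P_2)$, for polynomials of degree at most $dm$. Let $I_i=\{t:4^i\varepsilon\le g_t<4^{i+1}\varepsilon\}$ and $\delta_i=2^{i+1}m\sqrt\varepsilon$. For $t\in I_i$, the values $\mathcal L(\phi_t)$ are separated by $4^i\varepsilon/2$. With $H$ as before, the points $e^{\phi_t}$ lie in

$$U=\Big\{u\in(e^{-Z},e^Z)^d:\ d\,\delta_i^2P_1^2P_2^2-\sum_ju_j^2H_j^2>0\Big\}.$$

Let $\beta$ be the displayed polynomial times $\prod_j(u_j-e^{-Z})(e^Z-u_j)$. Apply Proposition 1 with $N=6dm$, and with $\omega(y)=\sqrt d\,\delta_i/y$ on $(e^{-Z},e^Z)$ and zero elsewhere. Since $\int\omega=2\sqrt d\,\delta_iZ$,

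$$|I_i|\le(6dm)^d+8d^{5/2}m\,(18dm)^{d-1}\frac{Z\,2^{-i}}{\sqrt\varepsilon}.$$

As $g_t\le\mathcal L(\theta_1)$, at most $\Lambda$ of the sets $I_i$ are nonempty. Summing over $i$ gives

$$\#\{t:g_t\ge\varepsilon\}\le(Cdm)^{2d}\Lambda/\sqrt\varepsilon .$$

The conversion into a rate is the same as at the end of B.1, with $\Delta\le\mathcal L(\theta_1)$. ∎
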